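# Minimax Regret of Multi-Fidelity Optimization for Nash Equilibria with Black-Box Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller of competing applications often has to find a stable configuration from noisy utility measurements of varying cost and accuracy. Zhang, Simeone and Poor formulated this task as a budgeted multi-fidelity search for a pure Nash equilibrium (PNE). They stated a regret bound of order $\gamma_T\sqrt T$, where $T$ is the budget per player and $\gamma_T$ is the maximal information gain. We determine the high-confidence minimax regret of this problem, up to a constant factor, for their auto-regressive model with radial basis function (RBF) kernels. The constant does not depend on the number of fidelities, their costs or their correlations. For a fixed set of fidelities and failure probability $1/T$, the minimax regret is $\Theta(T^{2/3}\gamma_T^{1/3})$, so no policy satisfies the earlier bound as stated. If the optimizer may be scored on a profile other than the one it queries, the minimax regret is $\Theta(\sqrt{T\gamma_T})$. In both cases, an explicit formula gives the best possible gain from cheap fidelities, and a multilevel policy attains it.

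## I. Introduction

### A. Context and Motivation

Applications that share a wireless network or a computing platform may pull its configuration in different directions. A controller can settle the conflict by recommending a configuration that no application wishes to leave. When the utilities are black boxes, this configuration has to be learned from expensive experiments and from cheaper, biased simulations.

Zhang, Simeone and Poor [1] introduced a model for this task and a policy, MF-UCB-PNE. Their main theorem states that, with high probability, the regret under a budget $\Lambda$ is $\mathcal O(\gamma\sqrt\Lambda)$, where $\gamma$ is a maximal information gain. This bound shows no benefit from cheaper or more accurate simulators, and it comes without a converse.

Games also pose a difficulty that single-objective optimization does not. To check a candidate equilibrium, the optimizer must query unilateral deviations from it. A deviation that is nearly neutral for one player can leave another player very dissatisfied. Informative queries may therefore remain costly however much has been learned. This paper quantifies that effect and the extent to which low fidelities offset it.

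### B. Related Work

*Single-objective optimization*: Information-gain bounds originate in [2], and sharper confidence intervals for non-adaptive queries appear in [3]. Lower bounds are commonly proved by hiding a bump and changing measure [4], [5], as we also do. For the RBF kernel, the regret is $\Omega(\sqrt{T(\ln T/\ln\ln T)^d})$ on the sphere [6] and on the cube [7]. Our use of polynomial bumps parallels [6]. The information gain of this kernel is $\gamma_T=\Theta((\ln T)^{d+1}/(\ln\ln T)^d)$ [8].

*Multi-fidelity optimization and approximation*: Guarantees for a single objective are given in [9]–[12]. The idea of concealing a perturbation within the bias of the low fidelities appears in [9]. Our estimator takes its telescoping sum and sample allocation from multilevel Monte Carlo [13] and multilevel polynomial approximation [14], [15].

*Equilibria with unknown utilities*: With one fidelity, UCB-PNE [16] has regret $\mathcal O(\gamma_T\sqrt T)$, measured on *reported* profiles that need not be the queried ones. Reference [17] treats utilities drawn from a Gaussian process. We know of no earlier lower bound for the problem of [1].

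*Costly information*: The exponent $2/3$ is familiar from partial monitoring [18], whose connection with equilibrium learning is developed in [19]. It also arises in Stackelberg games [20]. The contribution here is the full rate, including its logarithmic factors and its dependence on the fidelities.

### C. Main Contributions

- We characterize the minimax regret of the problem in [1] up to a constant factor, uniformly over all fidelity hierarchies, for failure probabilities at most $\min\{1/16,1/\ln T\}$. The lower bound holds even when an exact PNE is known to exist.
- We deduce that Theorem 1 of [1] is false as stated, and we locate the step at which its proof fails.
- We give the same characterization for the regret of reported profiles, for which that step is valid. With one fidelity, this improves the order $\gamma_T\sqrt T$ to $\sqrt{T\gamma_T}$. Sufficiently cheap and accurate fidelities improve it further.

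### D. Organization

Sec. II states the problem and Sec. III describes the policy. Sec. IV contains the results, Sec. V works out examples, and Sec. VI concludes. Proofs are in the Appendix.

## II. Problem Statement

### A. Setting

There are $N\ge2$ players. Player $n$ has action $\mathbf x_n\in[-1,1]^{d_n}$, with $d_n\geq 1$, and an unknown utility $u_n$ on $\mathcal X=[-1,1]^d$, where $d=\sum_nd_n$. The dissatisfaction of player $n$, the largest dissatisfaction, and its optimal value are

$$f_n(\mathbf x)=\max_{\mathbf x_n'}u_n(\mathbf x_n',\mathbf x_{-n})-u_n(\mathbf x),\qquad F=\max_nf_n,\qquad \epsilon^*=\min_{\mathbf x}F(\mathbf x).$$

A PNE is a zero of $F$.

### B. Optimization

Fidelity $m\in\{1,\dots,M\}$ provides an approximation $u_n^{(m)}$ at cost $\lambda^{(m)}$, where $u_n^{(M)}=u_n$ and $0<\lambda^{(1)}\le\dots\le\lambda^{(M)}=1$. In round $t$, a possibly randomized policy chooses a profile $\mathbf x_t$ and fidelities $m_{1,t},\dots,m_{N,t}$. It pays $\sum_n\lambda^{(m_{n,t})}$ and observes each $u_n^{(m_{n,t})}(\mathbf x_t)$ in independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. Total payments may not exceed $\Lambda$. We write $T=\Lambda/N$.

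A round in which all fidelities equal $M$ is an *evaluation round* and earns $1-F(\mathbf x_t)/C$, where $C$ is a fixed upper bound on $F$. Other rounds are *exploration rounds* and earn nothing. The regret of [1] is $T(1-\epsilon^*/C)$ minus the total reward. If $\mathcal T$ is the set of evaluation rounds, it equals

$$R(\Lambda)=(T-|\mathcal T|)\Big(1-\frac{\epsilon^*}C\Big)+\frac1C\sum_{t\in\mathcal T}\big(F(\mathbf x_t)-\epsilon^*\big).\tag{1}$$

Following [16], we also consider policies that report a second profile $\tilde{\mathbf x}_t$ together with each query. The *reported regret* $\tilde R(\Lambda)$ is (1) with $F(\tilde{\mathbf x}_t)$ in place of $F(\mathbf x_t)$.

## III. Multilevel Optimization for Strategic Games

### A. Overview of ML-PNE

The proposed policy, ML-PNE, estimates all utilities to a target accuracy $\Delta$ and then solves the estimated game. Cheap fidelities are sampled on fine grids. Expensive fidelities serve only to correct the bias of cheaper ones. These corrections are small, so coarse grids suffice for them.

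### B. Auto-Regressive Model and Cost of Accuracy

As in [1], which builds on [21], the fidelities obey

$$u_n^{(m)}=\rho^{(m)}u_n^{(m+1)}+\sqrt{1-(\rho^{(m)})^2}\;q_n^{(m)},\qquad m<M,$$

with known correlations $\rho^{(m)}\in(0,1)$ and unknown residuals $q_n^{(m)}$. We call $M$, the costs and the correlations the *hierarchy*. Set

$$\bar\rho_m=\prod_{l=m}^{M-1}\rho^{(l)},\qquad b_m=\sqrt{\bar\rho_m^{-2}-1},\qquad a_l=\sqrt{b_l^2-b_{l+1}^2}.$$

Unrolling the recursion gives

$$v_n^{(m)}:=\frac{u_n^{(m)}}{\bar\rho_m}=u_n+\sum_{l=m}^{M-1}a_lq_n^{(l)},\qquad\sum_{l=m}^{M-1}a_l^2=b_m^2.\tag{2}$$

Thus $b_1>\dots>b_M=0$ measure the biases of the fidelities.

For a cap $\theta\in(0,1]$, the *price* of a query at fidelity $m$ is $\min\{\theta,\lambda^{(m)}\}$. The cap represents the regret of a top-fidelity query. The price of reaching bias at most $b$ is

$$\mathsf c(b,\theta)=\min_{m:\,b_m\le b}\min\{\theta,\lambda^{(m)}\}\quad\text{for }b<1,\qquad\mathsf c(b,\theta)=0\quad\text{for }b\ge1.$$

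**Definition 1 (Cost-weighted dimension).** For $\Delta,\theta\in(0,1]$, let $k_j=2^j$ and $c_j=\mathsf c(k_j!\,\Delta,\theta)$. Define

$$\Gamma(\Delta,\theta)=\Big(\sum_{j\ge0}k_j^{d/2}\sqrt{c_j}\Big)^2.\tag{3}$$

Let $J$ be the first index with $k_J!\,\Delta\ge1$. Then $c_0\ge\dots\ge c_{J-1}>0=c_J$. Both $\Gamma(\Delta,1)$ and $\Gamma(\Delta,\Delta)/\Delta$ are non-increasing in $\Delta$, and they vanish at $\Delta=1$. The regret will be governed by

$$\Phi(T,L)=\inf_{1/T\le\Delta\le1}\Big\{T\Delta+\frac{L\,\Gamma(\Delta,1)}{\Delta^2}\Big\},\qquad\tilde\Phi(T,L)=\inf_{1/T\le\Delta\le1}\Big\{T\Delta+\frac{L\,\Gamma(\Delta,\Delta)}{\Delta^2}\Big\}.\tag{4}$$

### C. Estimation Phase

Let $\mathsf T_K$ be the Chebyshev polynomial of degree $K$, and let $\mathcal G_K$ be the $d$-fold product of its set of zeros. Let $\mathcal I_K$ denote interpolation on $\mathcal G_K$ by polynomials of degree less than $K$ in each coordinate.

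Given a failure probability $\delta$, set $L=\ln((\ln T)/\delta)$. The routine **Estimate**$(\Delta,\theta)$ queries all players at a common fidelity in each round.

1. For $0\le j<J$, let $m_j$ be the smallest $m$ with $b_m\le k_j!\,\Delta$. If $\lambda^{(m_j)}>\theta$, reset $m_j=M$. Fidelity $m_j$ then has price $c_j$. Set
$$K_j=8k_j,\qquad r_j=\bigg\lceil\frac{L\sqrt{\Gamma(\Delta,\theta)}}{\Delta^2k_j^{d/2}\sqrt{c_j}}\bigg\rceil.$$
2. Define $g_{n,j}=v_n^{(m_j)}-v_n^{(m_{j+1})}$ for $j<J-1$, and $g_{n,J-1}=v_n^{(m_{J-1})}$. At each point of $\mathcal G_{K_j}$, take $r_j$ fresh samples of each term of $g_{n,j}$. Averaging and dividing by the relevant $\bar\rho_m$ gives an unbiased estimate $\hat g_{n,j}$ on the grid.
3. Set $\hat u_n=\sum_{j<J}\mathcal I_{K_j}\hat g_{n,j}$. Return a profile $\hat{\mathbf x}$ that minimizes the largest dissatisfaction in the game $(\hat u_n)_n$.

As in [1] and [16], we count the cost of queries and leave aside the computational cost of the last step.

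### D. Evaluation Phase

For the regret $R$, ML-PNE chooses $\Delta$ attaining $\Phi(T,L)$ within a factor of two. It runs Estimate$(\Delta,1)$ and spends the remaining budget evaluating the output.

For the regret $\tilde R$, it chooses $\Delta$ attaining $\tilde\Phi(T,L)$ within a factor of two. Let $I=\lfloor\log_2(1/\Delta)\rfloor$ and $\Delta_i=2^{I-i}\Delta$. In episode $i=0,\dots,I$, it runs Estimate$(\Delta_i,\Delta_i)$ while reporting the output of the previous episode. The report is arbitrary when $i=0$. It then evaluates and reports the last output.

Both versions stop as soon as the next query is unaffordable.

## IV. Theoretical Analysis

### A. Technical Assumptions

Let $\|\cdot\|_\zeta$ be the norm of the reproducing kernel Hilbert space (RKHS) of $\exp(-\zeta\|\mathbf x-\mathbf x'\|^2)$ on $\mathcal X$.

**Assumption 1 (RKHS norm bound).** For given kernel parameters $h,\zeta^{(m)}\in[h_-,h_+]\subset(0,\infty)$ and a given $B>0$, every player satisfies

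$$\|u_n\|_h^2+\sum_{m<M}\|q_n^{(m)}\|_{\zeta^{(m)}}^2\le B^2.$$

This is the ball of radius $B$ for the multiple-output kernel of [1]. Reference [1] bounds only the first term, which leaves the low fidelities unrelated to the utilities. The two assumptions coincide when $M=1$. Our lower bounds, and all of Corollary 1, hold under either one. Since $|u_n|\le B$, we fix any $C\ge2B$.

**Definition 2 (Minimax regret).** $R^\star(\Lambda,\delta)$ is the infimum of all $r$ for which some policy has $\Pr(R(\Lambda)>r)\le\delta$ in every game satisfying Assumption 1. The quantity $\tilde R^\star(\Lambda,\delta)$ is defined in the same way from $\tilde R$.

The constants $A_i$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d,B,C,\sigma,h_-,h_+$. (Note that $N\le d$.) They do not depend on $T$, on $\delta$ or on the hierarchy.

### B. Regret Analysis

The first lemma collects standard approximation facts. Parts (b) and (c) explain the factorial in Definition 1. Put $w=\min\{h_-,1/4\}$ and $W(\mathbf x)=e^{-w\|\mathbf x\|^2}$.

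**Lemma 1 (Polynomials and the RBF kernel).** There is a constant $A_1$ such that the following hold for all $K\ge1$ and $\zeta\in[h_-,h_+]$.

(a) The Lagrange basis $(\ell_i)$ of $\mathcal I_K$ satisfies $\sum_i\ell_i(\mathbf x)^2\le2^d$ on $\mathcal X$.

(b) Every $g$ in the RKHS satisfies $\|g-\mathcal I_Kg\|_\infty\le A_1^K\|g\|_\zeta/\sqrt{K!}$.

(c) Every polynomial $p$ of total degree at most $K$ satisfies $\|Wp\|_\zeta\le A_1^K\sqrt{K!}\,\|p\|_\infty$.

*Proof.* See Appendix A. ∎

From now on, Assumption 1 is in force, $T\ge3$ and $0<\delta\le1/16$.

**Lemma 2 (Accuracy of the estimation phase).** Let $\Delta\in[1/T,1]$. The queries of Estimate$(\Delta,\theta)$ have total price at most $4\cdot8^dL\,\Gamma(\Delta,\theta)/\Delta^2$. With probability at least $1-\delta/(16\ln T)$, its output satisfies $F(\hat{\mathbf x})-\epsilon^*\lesssim\Delta$.

*Proof.* See Appendix B. ∎

The next lemma is the main step. It shows that no adaptive policy does substantially better than uniform estimation.

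**Lemma 3 (Necessary exploration).** There are constants $\kappa,A_2>0$ such that, for all $\Delta\in(0,1)$,

$$R^\star(\Lambda,\delta)<\kappa T\Delta\quad\Longrightarrow\quad\frac{\ln(1/\delta)\,\Gamma(\Delta,1)}{\Delta^2}\le A_2T\Delta.$$

The same implication holds with $\tilde R^\star$ and $\Gamma(\Delta,\Delta)$. Both remain true if Definition 2 is restricted to games that have a PNE.

*Proof.* See Appendix C. ∎

**Theorem 1 (Minimax regret).** For every hierarchy,

$$\Phi\Big(T,\ln\frac1\delta\Big)\lesssim1+R^\star(\Lambda,\delta)\lesssim\Phi\Big(T,\ln\frac{\ln T}\delta\Big),\tag{5}$$

and the same bounds hold with $\tilde R^\star$ and $\tilde\Phi$. ML-PNE attains the upper bounds, and the lower bounds hold already for games with a PNE. In particular, if $\delta\le1/\ln T$, then

$$1+R^\star(\Lambda,\delta)\asymp\Phi\big(T,\ln(1/\delta)\big),\qquad1+\tilde R^\star(\Lambda,\delta)\asymp\tilde\Phi\big(T,\ln(1/\delta)\big).\tag{6}$$

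For larger $\delta$, the upper and lower rates differ by a factor of at most $(1+\ln\ln T)^{1/3}$ for $R^\star$, and at most $(1+\ln\ln T)^{1/2}$ for $\tilde R^\star$.

*Proof.* See Appendix D. ∎

**Corollary 1 (Fixed hierarchy).** Fix a hierarchy. For all sufficiently large $T$ and all $\delta\in[1/T,1/\ln T]$,

$$R^\star\asymp T^{2/3}\Big[\Big(\frac{\ln T}{\ln\ln T}\Big)^d\ln\frac1\delta\Big]^{1/3},\qquad\tilde R^\star\asymp T^{1/2}\Big[\Big(\frac{\ln T}{\ln\ln T}\Big)^d\ln\frac1\delta\Big]^{1/2}.$$

The lower bounds extend to $\delta\in[1/T,1/16]$. The upper bounds are attained using fidelity $M$ alone.

*Proof.* See Appendix E. ∎

By [8], at $\delta=1/T$ these rates are $T^{2/3}\gamma_T^{1/3}$ and $\sqrt{T\gamma_T}$.

For $M=1$, Theorem 1 of [1] would give $R^\star(\Lambda,1/16)=\mathcal O(\sqrt T(\ln T)^{d+1})$, which Corollary 1 rules out. The faulty step is (58b) in [1]. It bounds $\epsilon^*$ from below by the optimistic dissatisfaction of the evaluated profile. This is valid for the reported profile, which minimizes that quantity, but MF-UCB-PNE may instead evaluate a deviation from the reported profile.

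Since Theorem 1 is uniform in the hierarchy, it also covers costs and biases that are small relative to the budget.

**Corollary 2 (Polynomial gains).** Let $T\ge16$ and $\delta=1/T$, and set

$$U=1+\min_m\big\{Tb_m+(\lambda^{(m)}T^2)^{1/3}\big\}.$$

Up to factors polynomial in $\ln T$, and uniformly over hierarchies, $1+R^\star$ is of order $U$ and $1+\tilde R^\star$ is of order $\min\{U,\sqrt T\}$.

*Proof.* See Appendix E. ∎

Reference [1] states its bound for a general kernel. In that generality, known results give a valid substitute, which we do not claim to be sharp. Suppose that $\mathcal X$ is finite and the kernel is bounded by one. After $t$ top-fidelity queries at points of largest posterior variance, all posterior variances are $\mathcal O(\gamma_t/t)$ [2]. These points do not depend on the noise. Hence, with probability at least $1-\delta$, all posterior means are accurate to $\beta=B+\sqrt{2\ln(2N|\mathcal X|/\delta)}$ posterior standard deviations [3, Theorem 1]. Committing to the solution of the estimated game gives $R=\mathcal O(t+T\beta\sqrt{\gamma_T/t})$, which is $\mathcal O(1+(\beta^2\gamma_TT^2)^{1/3})$ for the best $t$.

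## V. Examples

### A. Two Fidelities

Suppose that the low fidelity has cost $T^{-p}$ and bias $T^{-q}$, with $p,q\ge0$. By Corollary 2, the exponent of $1+R^\star$ is

$$\min\Big\{\frac23,\ \max\Big\{0,\ 1-q,\ \frac{2-p}3\Big\}\Big\}.$$

The simulator lowers this exponent exactly when $p>0$ and $q>1/3$. The exponent $1/2$ stated in [1] is attainable exactly when $p,q\ge1/2$. For the reported regret, the simulator lowers the exponent exactly when $p,q>1/2$.

### B. Many Fidelities

Take $\delta=1/T$. For each $j\ge1$ with $k_j!<T^{1/3}$, include a fidelity with bias $k_j!\,T^{-1/3}$ and cost $k_j^{-d}$. There are $\mathcal O(\ln\ln T)$ such levels, and all cost ratios are polylogarithmic in $T$.

For $\Delta\ge T^{-1/3}$, each term of the sum in (3) is at most one, so $\Gamma(\Delta,1)\lesssim(\ln\ln T)^2$. For large $T$, Theorem 1 gives

$$R^\star\lesssim T^{2/3}(\ln T)^{1/3}(\ln\ln T)^{2/3}.$$

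In contrast with Corollary 1, the dimension no longer appears in the exponent of the logarithm.

## VI. Conclusion

For RBF kernels, the cost-weighted dimension (3) determines the high-confidence minimax regret of multi-fidelity equilibrium search up to a constant. Scoring queried profiles leads to the exponent $2/3$, and scoring reported profiles leads to $1/2$. Cheap and accurate fidelities can lower both. We have not closed the $\ln\ln T$ gap at fixed confidence or optimized the dependence of the constants on $d$. Adapting to unknown correlations is also left open.

## Appendix

We use Markov's inequality in the following form: a polynomial $p$ of degree at most $K$ satisfies $\|p'\|_\infty\le K^2\|p\|_\infty$ on $[-1,1]$.

### A. Proof of Lemma 1

(a) In one dimension, with nodes $y_i$, discrete orthogonality of the Chebyshev polynomials gives

$$\ell_i(y)=\frac1K\Big(1+2\sum_{l=1}^{K-1}\mathsf T_l(y_i)\mathsf T_l(y)\Big),\qquad\sum_i\ell_i(y)^2=\frac1K\Big(1+2\sum_{l=1}^{K-1}\mathsf T_l(y)^2\Big)\le2.$$

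Taking the product over coordinates proves (a). By Cauchy–Schwarz, one-dimensional interpolation also has operator norm at most $\sqrt{2K}$ for the supremum norm.

(b) For a smooth kernel $k$, RKHS functions satisfy $|\partial_i^Kg(\mathbf x)|^2\le\|g\|^2\,\partial_{x_i}^K\partial_{x_i'}^Kk(\mathbf x,\mathbf x')|_{\mathbf x'=\mathbf x}$ [22, Corollary 4.36]. Here the last factor is $\zeta^K(2K)!/K!\le(4\zeta)^KK!$. Interpolation in coordinate $i$ therefore has error at most

$$2^{1-K}\|\partial_i^Kg\|_\infty/K!\le2\zeta^{K/2}\|g\|_\zeta/\sqrt{K!}.$$

Writing $\mathcal I^{(i)}$ for this operator, we have $g-\mathcal I_Kg=\sum_i\mathcal I^{(1)}\cdots\mathcal I^{(i-1)}(g-\mathcal I^{(i)}g)$. This costs a further factor of at most $d(2K)^{d/2}$, which proves (b).

(c) The expansion

$$e^{-w\|\mathbf x-\mathbf x'\|^2}=W(\mathbf x)W(\mathbf x')\sum_{\boldsymbol\beta}\frac{(2w)^{|\boldsymbol\beta|}}{\boldsymbol\beta!}\mathbf x^{\boldsymbol\beta}(\mathbf x')^{\boldsymbol\beta}$$

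shows that $\|W\mathbf x^{\boldsymbol\beta}\|_w^2\le\boldsymbol\beta!/(2w)^{|\boldsymbol\beta|}\le K!/(2w)^K$ for $|\boldsymbol\beta|\le K$.

The Chebyshev expansion of $p$ has at most $(K+1)^d$ terms, each of total degree at most $K$ and with coefficient at most $2^d\|p\|_\infty$ in absolute value. The absolute monomial coefficients of $\mathsf T_l$ sum to at most $3^l$. Hence those of $p$ sum to at most $(2K+2)^d3^K\|p\|_\infty$, which proves (c) for the norm $\|\cdot\|_w$.

Finally, $(\zeta/w)^{d/2}e^{-\zeta\|\cdot\|^2}-e^{-w\|\cdot\|^2}$ has a nonnegative Fourier transform. It is thus positive semidefinite, and $\|\cdot\|_\zeta\le(\zeta/w)^{d/4}\|\cdot\|_w$. ∎

### B. Proof of Lemma 2

The case $\Delta=1$ is trivial, so let $J\ge1$. Write $\Gamma=\Gamma(\Delta,\theta)$.

*Price.* Since $c_{j+1}\le c_j$, the total price is at most

$$2\sum_{j<J}K_j^dr_jc_j\le2\cdot8^d\Big(\frac{L\Gamma}{\Delta^2}+\sum_{j<J}k_j^dc_j\Big)\le4\cdot8^d\,\frac{L\Gamma}{\Delta^2}.$$

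*Bias.* The functions $g_{n,j}$ sum to $v_n^{(m_0)}$. By (2) and Cauchy–Schwarz, this sum is uniformly within $Bb_{m_0}\le B\Delta$ of $u_n$.

Each $g_{n,j}$ is a linear combination of $u_n$ and the residuals. Its coefficient vector has Euclidean length $|b_{m_j}^2-b_{m_{j+1}}^2|^{1/2}$ if $j<J-1$, and $(1+b_{m_j}^2)^{1/2}\le\sqrt2$ if $j=J-1$. In both cases the length is at most $\sqrt2\,k_{j+1}!\,\Delta$. Using Lemma 1(b), $K_j=4k_{j+1}$ and $(4k)!\ge(k!)^4$, we obtain

$$\|\mathbb E\hat u_n-u_n\|_\infty\le B\Delta+\sqrt2B\Delta\sum_{j\ge0}\frac{A_1^{4k_{j+1}}}{k_{j+1}!}\lesssim\Delta.$$

*Noise.* Every fidelity used has $\bar\rho_m^{-2}=1+b_m^2\le2$. The entries of the $\hat g_{n,j}$ are therefore independent Gaussians with variance at most $4\sigma^2/r_j$. By Lemma 1(a), $\hat u_n(\mathbf x)$ is Gaussian with variance at most

$$2^{d+2}\sigma^2\sum_{j<J}r_j^{-1}\le2^{d+2}\sigma^2\Delta^2/L.$$

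The polynomial $\hat u_n-\mathbb E\hat u_n$ has degree less than $K=8k_{J-1}$ in each coordinate. Since $k_{J-1}!<T$, we have $K\le8(1+\log_2T)\le2e^L$. By Markov's inequality, its supremum norm is at most twice its largest absolute value on a grid of mesh $1/(2dK^2)$. This grid has $e^{\mathcal O(L)}$ points.

A Gaussian tail bound and a union bound over grid points and players now give $\max_n\|\hat u_n-u_n\|_\infty\le A_3\Delta$, except with probability $e^{-2L}\le\delta/(16\ln T)$. On this event, the estimated version of $F$ is uniformly within $2A_3\Delta$ of $F$. Hence $F(\hat{\mathbf x})-\epsilon^*\le4A_3\Delta$. ∎

### C. Proof of Lemma 3

Take $\theta=1$ for $R^\star$ and $\theta=\Delta$ for $\tilde R^\star$. Write $\Gamma=\Gamma(\Delta,\theta)$.

In the games below, player 1 has a safe action and a narrow ridge of slightly better actions. The ridge oscillates quickly enough to visit every cell of a fine $d$-dimensional grid. A dent hidden in one cell removes the profitable deviation there and creates a PNE. The dent can be detected only at profiles where player 2 is dissatisfied, and its coarse components are invisible at low fidelities.

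**Step 1: The ridge.** Relabel the players so that $d_1$ is smallest. Then $2d_1\le d$. Let $s_1$ and $s_2$ be the first coordinates of $\mathbf x_1$ and $\mathbf x_2$. Let $\boldsymbol\xi\in[-1,1]^d$ be the vector $\mathbf x$ with $s_1$ replaced by $s_1^2$, so that $\xi_1=s_1^2$ and $\xi_{d_1+1}=s_2$. Define

$$\nu_j=\Big\lceil\frac{k_j}{66d}\Big\rceil,\qquad\nu=\nu_{J-1},\qquad\psi=\frac{5+\mathsf T_{32\nu}}8,\qquad P(\boldsymbol\xi)=\sum_{i=1}^{d_1}\big(\xi_i-\psi(\xi_{d_1+i})\big)^2.$$

The function $\psi$ is even and maps $[-1,1]$ into $[1/2,3/4]$. It takes every value in $[1/2,3/4]$ on each subinterval of length $1/(4\nu)$, because $32\nu\arccos y$ varies there by at least $8>2\pi$.

Split $[1/2,3/4]^d$ into $\nu^d$ equal cubes. Each cube contains a zero of $P$: choose the first $d_1$ coordinates freely and solve for the next $d_1$. Let $\mathcal Z$ consist of one such zero for each cube.

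**Step 2: The dent.** For $\mathbf y\in[-2,2]^d$, let

$$\phi_k(\mathbf y)=\prod_{i=1}^d\Big(\frac{2\,\mathsf T_{2k+1}(y_i/2)}{(2k+1)y_i}\Big)^2.$$

Each factor is a polynomial of degree $4k$ that equals one at zero. Since $|\mathsf T_{2k+1}(y)|\le\min\{1,(2k+1)|y|\}$ on $[-1,1]$, each factor lies between zero and $\min\{1,(ky_i)^{-2}\}$.

This envelope is unimodal and has integral $4/k$. Its suprema over consecutive intervals of length $1/(4\nu)$ therefore sum to at most $3+16\nu/k$. For $k\le\nu$ and every $\boldsymbol\xi$, it follows that

$$\frac1{\nu^d}\sum_{\mathbf z\in\mathcal Z}\phi_k(\boldsymbol\xi-\mathbf z)^2\le(19/k)^d.\tag{7}$$

We mix the scales with the nonnegative weights

$$\alpha_j=\frac{k_j^{d/2}(\sqrt{c_j}-\sqrt{c_{j+1}})}S,\qquad S=\sum_{j<J}k_j^{d/2}(\sqrt{c_j}-\sqrt{c_{j+1}}).$$

Summation by parts and $d\ge2$ give $S\ge\sqrt\Gamma/2$. Consequently, for $i<J$,

$$\sum_{j=i}^{J-1}\alpha_jk_j^{-d/2}=\frac{\sqrt{c_i}}S\le2\sqrt{c_i/\Gamma}.\tag{8}$$

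Let $H_{\mathbf z}(\boldsymbol\xi)=\sum_{j<J}\alpha_j\phi_{\nu_j}(\boldsymbol\xi-\mathbf z)$. It takes values in $[0,1]$ on $[-1,1]^d$ and equals one at $\mathbf z$. By Markov's inequality,

$$H_{\mathbf z}(\boldsymbol\xi)\ge1-16\sqrt d\,\nu^2\|\boldsymbol\xi-\mathbf z\|.\tag{9}$$

Finally, let $\chi(s)=(1-s)(1+s)^7$. This polynomial is nonnegative on $[-1,1]$ and increasing on $[-1,3/4]$. Hence $\chi\le1$ on $[-1,0]$ and $\chi\ge6$ on $[1/2,3/4]$. Also, $\chi(s)\le128(1-|s|)$ on $[-1,1]$.

**Step 3: The games.** Let $\eta=768d\nu^4$, and let $\tau\in(0,1]$ be a constant chosen below. The *reference game* has zero residuals and utilities

$$u_1^0=\tau\Delta Ws_1^2\big(2-s_1s_2-\eta P(\boldsymbol\xi)\big),\qquad u_2=\tau Ws_1s_2,\qquad u_n=0\quad(n\ge3).$$

For $\mathbf z\in\mathcal Z$, *game* $\mathbf z$ differs from the reference game only for player 1. Define the nonnegative functions

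$$G_{j,\mathbf z}=\tau\Delta\alpha_jWs_1^2\chi(s_2)\phi_{\nu_j}(\boldsymbol\xi-\mathbf z),$$

and set

$$u_1^{\mathbf z}=u_1^0-\sum_{j<J}G_{j,\mathbf z}=\tau\Delta Ws_1^2\big[2-s_1s_2-\eta P(\boldsymbol\xi)-\chi(s_2)H_{\mathbf z}(\boldsymbol\xi)\big].\tag{10}$$

The residuals of player 1 are built as follows. For each $j<J$, let $\mu_j$ be the largest $m$ with $b_m>k_j!\,\Delta$. If such an $m$ exists, add $a_lG_{j,\mathbf z}/b_{\mu_j}^2$ to $q_1^{(l)}$ for every $\mu_j\le l<M$.

By (2), the coefficient of $-G_{j,\mathbf z}$ in $v_1^{(m)}$ is then $\max\{0,1-b_m^2/b_{\mu_j}^2\}$. It is one if $\mu_j$ does not exist. Since $\bar\rho_m\le1$, the difference $E_{\mathbf z}^{(m)}$ between the functions $u_1^{(m)}$ of game $\mathbf z$ and of the reference game obeys

$$|E_{\mathbf z}^{(m)}|\le\sum_{j<J:\ b_m\le k_j!\Delta}G_{j,\mathbf z}.\tag{11}$$

We now verify Assumption 1. Suppose that a polynomial $p$ has total degree at most $66d\nu_j\le k_j+66d$ and satisfies $\|p\|_\infty\lesssim k_j^4$. Then Lemma 1(c) gives $\|Wp\|_\zeta\lesssim k_j!$, because

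$$\sup_{k\ge1}\frac{k^4A_1^{k+66d}\sqrt{(k+66d)!}}{k!}<\infty.$$

The polynomial in $G_{j,\mathbf z}$ has degree at most $10+4(d+1)\nu_j$, and the one in $u_1^0$ has degree at most $2+64\nu$. Therefore

$$\|G_{j,\mathbf z}\|_\zeta\lesssim\tau\alpha_jk_j!\,\Delta\le\tau\alpha_j,\qquad\|u_1^0\|_\zeta\lesssim\tau k_{J-1}!\,\Delta\le\tau,\qquad\|u_2\|_\zeta\lesssim\tau.$$

The residuals added for index $j$ have joint norm at most $\sup_\zeta\|G_{j,\mathbf z}\|_\zeta/b_{\mu_j}\lesssim\tau\alpha_j$. Since $\sum_j\alpha_j=1$, a sufficiently small constant $\tau$ makes all these games satisfy Assumption 1. Fix such a $\tau$.

**Step 4: Incentives.** Let $W_0=e^{-wd}=\min_{\mathcal X}W$ and $\omega(\mathbf x)=|s_1|-s_1s_2\in[0,2]$. Every game $\mathbf z$ has the following three properties.

*(i) It has a PNE.* Take $\mathbf x_1=\mathbf 0$ and $\mathbf x_{-1}=(z_{d_1+1},\dots,z_d)$. All players other than player 1 are indifferent among their actions, and player 1 receives zero. After any deviation by player 1, we have $P(\boldsymbol\xi)=\|\boldsymbol\xi-\mathbf z\|^2$ and $\chi(s_2)\ge6$. By (9), the bracket in (10) is at most

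$$3-\eta\|\boldsymbol\xi-\mathbf z\|^2-6H_{\mathbf z}(\boldsymbol\xi)\le-3\big(1-16\sqrt d\,\nu^2\|\boldsymbol\xi-\mathbf z\|\big)^2\le0.$$

Thus no deviation is profitable, and $\epsilon^*=0$.

*(ii) $F\ge\tau W_0\omega/2$ everywhere.* Since $w\le1/4$, the derivative of $se^{-ws^2}$ is at least $e^{-w}/2$ on $[-1,1]$. Player 2 therefore gains at least $\tau W_0\omega/2$ by moving $s_2$ to the sign of $s_1$.

*(iii) $F(\mathbf x)\gtrsim\Delta$ whenever $s_2\le0$.* Player 1 can choose $s_1=\sqrt{\psi(s_2)}$ and its other coordinates so that $P=0$. The bracket in (10) is then at least one, so this action earns at least $\tau\Delta W_0/2$. There are three cases for $\mathbf x$.

- If $s_1^2\le W_0/12$, then $u_1^{\mathbf z}(\mathbf x)\le3\tau\Delta s_1^2$ gives $f_1(\mathbf x)\ge\tau\Delta W_0/4$.
- If $s_1^2>W_0/12$ and $s_1s_2\ge|s_1|/2$, changing the sign of $s_1$ leaves $W$ and $\boldsymbol\xi$ unchanged. Player 1 thereby gains $2\tau\Delta Ws_1^3s_2\ge\tau\Delta W_0|s_1|^3$.
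- If $s_1^2>W_0/12$ and $s_1s_2<|s_1|/2$, then (ii) gives $F(\mathbf x)\ge\tau W_0|s_1|/4$.

This proves (iii). Choose a constant $\kappa\in(0,1/3]$ such that $F/C\ge3\kappa\Delta$ whenever $s_2\le0$.

**Step 5: Information per query.** The indices in (11) form either the empty set or a range $i\le j<J$ with $c_i\le\min\{\theta,\lambda^{(m)}\}$. Moreover,

$$\big(s_1^2\chi(s_2)\big)^2\lesssim|s_1|(1-|s_2|)\le\omega(\mathbf x).$$

Apply Minkowski's inequality to (11), then (7) with $\nu_j\gtrsim k_j$, and then (8). This gives, for all $\mathbf x$ and $m$,

$$\frac1{\nu^d}\sum_{\mathbf z\in\mathcal Z}E_{\mathbf z}^{(m)}(\mathbf x)^2\lesssim\frac{\Delta^2}\Gamma\min\{\theta,\lambda^{(m)}\}\,\omega(\mathbf x).\tag{12}$$

Assign to round $t$ the *charge* $e_t=\lambda^{(m_{1,t})}$ if it is an exploration round, and $e_t=\theta\omega(\mathbf x_t)$ if it is an evaluation round. The charge depends only on the query. For that query, the right side of (12) is at most $2\Delta^2e_t/\Gamma$.

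**Step 6: Change of measure.** Suppose that a policy has regret at most $\kappa T\Delta$ with probability at least $1-\delta$ in every game that satisfies Assumption 1 and has a PNE. Call $\mathbf x_t$ the scored profile for $R$, and $\tilde{\mathbf x}_t$ the scored profile for $\tilde R$. Let $\mathcal A$ be the event that more than $T/2$ evaluation rounds have a scored profile with $s_2>0$.

In game $\mathbf z$, regret at most $\kappa T\Delta$ has two consequences.

- The event $\mathcal A$ occurs. Otherwise (1), (i) and (iii) give regret at least $3\kappa T\Delta/2$.
- The total charge is at most $A_4T\Delta$, for a constant $A_4$. Indeed, the exploration charges sum to at most $N(T-|\mathcal T|)$, which is at most $N$ times the regret. For $R$, the evaluation charges sum to $\lesssim R$ by (ii). For $\tilde R$, they sum to at most $2T\Delta$ because $\theta=\Delta$.

Stop the policy just before any query that would raise the total charge above $A_4T\Delta$. Let $\mathbb P_0$ and $\mathbb P_{\mathbf z}$ be the laws of the stopped history in the reference game and in game $\mathbf z$. The two consequences show that $\mathbb P_{\mathbf z}(\mathcal A)\ge1-\delta$ for every $\mathbf z$.

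We may assume that $\mathbb P_0(\mathcal A)\le1/2$. To see this, note that the reflection $(s_1,s_2)\mapsto(-s_1,-s_2)$ preserves Assumption 1, the existence of a PNE, the reference game and the charges. It maps $\mathcal A$ to a disjoint event, since $|\mathcal T|\le T$. Hence either the policy or its reflection has the required property.

The data processing inequality and $\delta\le1/16$ now give, for every $\mathbf z$,

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{\mathbf z})\ge\mathbb P_0(\mathcal A^c)\ln\frac1{\mathbb P_{\mathbf z}(\mathcal A^c)}-\ln2\ge\frac14\ln\frac1\delta.$$

On the other hand, the number of rounds is bounded, and only the observations of player 1 differ between the games. The chain rule and Step 5 give

$$\frac1{\nu^d}\sum_{\mathbf z}\mathrm{KL}(\mathbb P_0\|\mathbb P_{\mathbf z})=\mathbb E_0\sum_t\frac1{\nu^d}\sum_{\mathbf z}\frac{E_{\mathbf z}^{(m_{1,t})}(\mathbf x_t)^2}{2\sigma^2}\lesssim\frac{\Delta^2}\Gamma\,A_4T\Delta.$$

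Together, the last two displays give $\ln(1/\delta)\,\Gamma/\Delta^2\le A_2T\Delta$. ∎

### D. Proof of Theorem 1

*Upper bound for $R$.* By (1), a round at a common fidelity $m<M$ contributes at most $\lambda^{(m)}$ to the regret. An evaluation round contributes at most one, and so does the unspent budget. Each query of Estimate$(\Delta,1)$ therefore contributes at most its price. By Lemma 2, with probability at least $1-\delta$,

$$R\lesssim1+L\,\Gamma(\Delta,1)/\Delta^2+T\Delta\lesssim\Phi(T,L),$$

where we used $T\Delta\ge1$. The same accounting applies if the budget runs out during estimation.

*Upper bound for $\tilde R$.* There are at most $1+\log_2T\le16\ln T$ episodes. With probability at least $1-\delta$, the conclusion of Lemma 2 therefore holds for all completed episodes. An evaluation round of episode $i\ge1$ then contributes $\lesssim\Delta_{i-1}=2\Delta_i$. In episode zero it contributes at most $1\le2\Delta_0$. Thus every query contributes at most a constant times its price. Since $\Gamma(\Delta,\Delta)/\Delta$ is non-increasing,

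$$\tilde R\lesssim1+T\Delta+\sum_{i=0}^I\frac{L\,\Gamma(\Delta_i,\Delta_i)}{\Delta_i^2}\le1+T\Delta+\frac{2L\,\Gamma(\Delta,\Delta)}{\Delta^2}\lesssim\tilde\Phi(T,L).$$

*Lower bounds.* Let $\Delta=(1+R^\star)/(\kappa T)$, which is at least $1/T$. If $\Delta\ge1$, then $\Phi(T,\ln(1/\delta))\le T\le(1+R^\star)/\kappa$. Otherwise Lemma 3 applies, and

$$\Phi(T,\ln(1/\delta))\le(1+A_2)T\Delta\lesssim1+R^\star.$$

The argument for $\tilde R^\star$ is identical.

*Comparison of the bounds.* Let $a\ge1$. Replacing $\Delta$ by $\min\{1,a^{1/3}\Delta\}$ and using the monotonicity noted after Definition 1 gives $\Phi(T,aL)\le a^{1/3}\Phi(T,L)$ for every $L>0$. Likewise, $\tilde\Phi(T,aL)\le a^{1/2}\tilde\Phi(T,L)$. The ratio of the two logarithms in (5) is at most $1+\ln\ln T$, and it is at most two when $\delta\le1/\ln T$. This proves (6) and the last claim. ∎

### E. Proofs of Corollaries 1 and 2

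*Corollary 1.* Let $D(y)=(\sum_{j:\,k_j!<y}k_j^{d/2})^2$. The sum is geometric, so Stirling's formula gives $D(y)\asymp(\ln y/\ln\ln y)^d$ for large $y$. Let $\bar b=\min\{1,b_{M-1}\}$, with $\bar b=1$ if $M=1$. Only fidelity $M$ has bias below $\bar b$. Hence

$$\theta D(\bar b/\Delta)\le\Gamma(\Delta,\theta)\le\theta D(1/\Delta).$$

For large $T$ and $\Delta\in[1/T,T^{-1/4}]$, both sides are of order $\theta D(T)$. With $L_0=\ln(1/\delta)$, the two terms in (4) balance at $\Delta=(L_0D(T)/T)^{1/3}$ for $\Phi$, and at $\Delta=(L_0D(T)/T)^{1/2}$ for $\tilde\Phi$. Both values lie in this range. Values $\Delta>T^{-1/4}$ give $T\Delta>T^{3/4}$ and are not competitive. Theorem 1 now yields the stated rates. They equal the rates for $M=1$, so fidelity $M$ suffices to attain them. ∎

*Corollary 2.* For $\Delta\ge1/T$, we have $\mathsf c(\Delta,\theta)\le\Gamma(\Delta,\theta)\le D(T)\,\mathsf c(\Delta,\theta)$. Up to factors polynomial in $\ln T$, we may therefore replace $L\Gamma$ by $\mathsf c$ in (4). For a fidelity with $b_m<1$,

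$$\inf_{\max\{b_m,1/T\}\le\Delta<1}\Big\{T\Delta+\frac{\lambda^{(m)}}{\Delta^2}\Big\}\asymp1+Tb_m+(\lambda^{(m)}T^2)^{1/3}.$$

The choice $\Delta=1$, and the terms of $U$ with $b_m\ge1$, have value at least $T$ and do not affect the order of the minimum. Minimizing over $m$ gives $U$. For the reported regret, $\mathsf c(\Delta,\Delta)=\min\{\Delta,\mathsf c(\Delta,1)\}$ adds the alternative $\inf_\Delta\{T\Delta+1/\Delta\}=2\sqrt T$. ∎

## References

[1] Y. Zhang, O. Simeone, and H. V. Poor, "Multi-fidelity Bayesian optimization for Nash equilibria with black-box utilities," arXiv:2505.11265, 2025.

[2] N. Srinivas, A. Krause, S. Kakade, and M. Seeger, "Information-theoretic regret bounds for Gaussian process optimization in the bandit setting," *IEEE Trans. Inf. Theory*, 2012.

[3] S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia, and D. Shiu, "Optimal order simple regret for Gaussian process bandits," *NeurIPS*, 2021.

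[4] J. Scarlett, I. Bogunovic, and V. Cevher, "Lower bounds on regret for noisy Gaussian process bandit optimization," *COLT*, 2017.

[5] X. Cai and J. Scarlett, "On lower bounds for standard and robust Gaussian process bandit optimization," *ICML*, 2021.

[6] S. Iwazaki, "Tighter regret lower bound for Gaussian process bandits with squared exponential kernel in hypersphere," arXiv:2602.17940, 2026.

[7] C. Ma and J. Scarlett, "A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits," arXiv:2610.11082, 2026.

[8] D. Janz, A. Akhavan, and A. B. Tsybakov, "Maximum effective dimension and information gain," arXiv:2608.24450, 2026.

[9] K. Kandasamy, G. Dasarathy, J. Schneider, and B. Póczos, "The multi-fidelity multi-armed bandit," *NeurIPS*, 2016.

[10] K. Kandasamy, G. Dasarathy, J. B. Oliva, J. Schneider, and B. Póczos, "Multi-fidelity Gaussian process bandit optimisation," arXiv:1603.06288, 2016.

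[11] J. Song, Y. Chen, and Y. Yue, "A general framework for multi-fidelity Bayesian optimization with Gaussian processes," *AISTATS*, 2019.

[12] M. Lu, J. E. Aguilar Escamilla, H. Wang, and Y. Lin, "A fused Gaussian process bandit framework for multi-fidelity Bayesian optimization," arXiv:2611.32092, 2026.

[13] M. B. Giles, "Multilevel Monte Carlo path simulation," *Operations Research*, 2008.

[14] A. L. Teckentrup, P. Jantsch, C. G. Webster, and M. Gunzburger, "A multilevel stochastic collocation method for partial differential equations with random input data," *SIAM/ASA J. Uncertainty Quantification*, 2015.

[15] A.-L. Haji-Ali, F. Nobile, R. Tempone, and S. Wolfers, "Multilevel weighted least squares polynomial approximation," arXiv:1707.00026, 2017.

[16] S. S. Tay, Q. P. Nguyen, C. S. Foo, and B. K. H. Low, "No-regret sample-efficient Bayesian optimization for finding Nash equilibria with unknown utilities," *AISTATS*, 2023.

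[17] M. Han, F. Zhang, and Y. Chen, "No-regret learning of Nash equilibrium for black-box games via Gaussian processes," *UAI*, 2024.

[18] A. Antos, G. Bartók, D. Pál, and C. Szepesvári, "Toward a classification of finite partial-monitoring games," arXiv:1102.2041, 2011.

[19] D. J. Foster, D. P. Foster, N. Golowich, and A. Rakhlin, "On the complexity of multi-agent decision making: From learning in games to partial monitoring," arXiv:2305.00684, 2023.

[20] K. Donahue, N. Immorlica, M. Jagadeesan, B. Lucier, and A. Slivkins, "Impact of decentralized learning on player utilities in Stackelberg games," arXiv:2403.00188, 2024.

[21] M. C. Kennedy and A. O'Hagan, "Predicting the output from a complex computer code when fast approximations are available," *Biometrika*, 2000.

[22] I. Steinwart and A. Christmann, *Support Vector Machines*. Springer, 2008.
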